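# Learning Revealing POMDPs in Time Polynomial in the Belief Covering Number

Claude

*Autonomous unpublished manuscript*

## Abstract

Planning in a known partially observable Markov decision process (POMDP) takes time polynomial in the covering number of its reachable beliefs. The same quantity has been proposed as a measure of the difficulty of *learning* an unknown POMDP, but no polynomial bound has been established. Weakly revealing POMDPs can be learned from polynomially many episodes, yet the general algorithms either call intractable oracles or enumerate observation windows, however few beliefs are reachable.

We show that the covering number also bounds the time needed to learn. For any system with a stable predictive state of dimension $d$, which includes multi-step weakly revealing POMDPs, our algorithm finds an $\epsilon$-optimal policy from $\widetilde O(\mathrm{poly}(d,A,H,\Lambda)/\epsilon^3)$ episodes in time $\widetilde O(N^2\cdot\mathrm{poly}(d,A,H,\Lambda,1/\epsilon))$. Here $A$ is the number of actions, $H$ is the horizon, and $\Lambda$ is the stability constant. The quantity $N$ is a *local* covering number: the cover needs to be accurate only on average under each policy. The algorithm uses no oracle and is given neither the cover nor its size. Under the randomized Exponential Time Hypothesis, a polynomial dependence on $N$ is necessary.

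## 1 Introduction

In many applications of reinforcement learning (RL), the agent does not see the state of its environment. It must act on a belief, the posterior distribution of the state given the history. Planning over beliefs is intractable in the worst case (Papadimitriou and Tsitsiklis, 1987), but point-based planners often work well. Hsu, Lee and Rong (2007) explained this by showing that approximate planning takes time polynomial in the covering number of the reachable beliefs.

Much less is known when the model must be learned. Zhang, Littman and Chen (2012) proposed the covering number as a complexity measure for learning too. They gave empirical evidence and a convergent algorithm, without a polynomial bound. Some further assumption is needed, because a combination lock has two beliefs per step and requires exponentially many episodes (Krishnamurthy et al., 2016).

The standard assumption is that the next few observations weakly reveal the state (Jin et al., 2020; Liu et al., 2022). It gives polynomial sample complexity, but through algorithms that optimize over nonconvex sets of POMDPs. The oracle-free learner of Golowich et al. (2022b) needs each single observation to be informative, and its running time is quasi-polynomial even when there are few beliefs. This leaves the following question: *can a revealing POMDP with a small covering number be learned in polynomial time?*

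In this paper we answer the question affirmatively. Our starting point is the treatment of *locally bounded misspecification* by Li and Yang (2023). They show that an optimistic algorithm tolerates a model with constant error at some states, provided that the error is small on average under every policy. The reason is that each error term can be charged to the distribution induced by a single policy. We use this principle twice.

First, we only ask the cover to be locally accurate, which can reduce its size exponentially. Second, we only ask the learned belief filter to be locally accurate. Multiplying estimated operators can amplify errors exponentially in the horizon. Our filter instead re-estimates the whole path of predictive states by least squares. It may be badly wrong on individual histories, but its error on the histories it accepts is small under every policy.

The main new step concerns the histories that the filter rejects. Spectral methods learn from correlations between the past and the future, and they assume that suitable features of the past are given. We construct these features. To each real history we attach a *virtual* continuation drawn from the current filter, and we use its least-squares residual as the feature. An exact identity shows that the resulting moments contain new information whenever rejection is likely. Consequently, the filter needs only polynomially many repairs, whatever the covering number.

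## 2 Related work

**Covering numbers and planning.** Besides the works above, Burago et al. (1996) give a polynomial-time planner when each observation is consistent with boundedly many states. Our planner adapts real-time dynamic programming (Barto et al., 1995; Smith and Simmons, 2004), with Lipschitz upper bounds as in Fehr et al. (2018). These methods require the model. Our optimistic treatment of rejected histories follows R-max (Brafman and Tennenholtz, 2002).

**Learning under partial observability.** Jin et al. (2020), Liu et al. (2022) and Chen et al. (2023) prove polynomial sample bounds without efficient algorithms. Our stability assumption is a variant of the B-stability of Chen et al. Huang et al. (2024) place bonuses on estimated predictive states, as we do, but need a maximum-likelihood oracle.

For $\gamma$-observable POMDPs, Golowich et al. (2022b) use quasi-polynomial time and samples, with an exponent polynomial in $1/\gamma$. Polynomial-time learners are known in special cases. These include deterministic transitions (Jin et al., 2020), and deterministic filters when the hidden state is shown during training (Cai et al., 2024).

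**Spectral methods.** Predictive states are due to Littman et al. (2001). Their operators can be estimated by using features of the past as instrumental variables (Hsu, Kakade and Zhang, 2012; Hefny et al., 2015), under rank conditions on those features. We make no such assumption. Liu and Moitra (2025) also use convex optimization to stop error growth in a learned low-rank model, but they can query arbitrary histories. Our count of repairs uses the standard determinant potential (Abbasi-Yadkori et al., 2011).

**Local misspecification.** Li and Yang (2023) study fully observed problems with a given function class. Their virtual process runs the optimal policy and appears only in the analysis. Ours is run by the algorithm and supplies its instruments.

## 3 Preliminary

### 3.1 Episodic RL with Partial Observations

An episode has $H\ge2$ steps. At step $h$ the agent sees $o_h\in\mathcal O$, plays $a_h\in\mathcal A$, and receives a known reward $r_h(o_h,a_h)\in[0,1]$. We write $O=|\mathcal O|$ and $A=|\mathcal A|$.

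The history before step $h$ is $\tau_h=(o_1,a_1,\dots,o_{h-1},a_{h-1})$, and $\tau oa$ is the extension of $\tau$ by $(o,a)$. We let $P(\tau)$ be the probability of the observations in $\tau$ when its actions are played. A policy $\pi$ is a deterministic map $(\tau_h,o_h)\mapsto a_h$. Its expected total reward is $V^\pi$, and $V^*=\max_\pi V^\pi$.

In a POMDP, the observations are generated by a hidden state $s_h$ taking $S$ values, with $o_h\sim\mathbb O_h(\cdot|s_h)$ and $s_{h+1}\sim\mathbb T_{h,a_h}(\cdot|s_h)$. The belief $b(\tau_h)$ is the law of $s_h$ given $\tau_h$.

### 3.2 Predictive States

A *test* at step $h$ is a known, efficient and possibly randomized procedure that takes over the episode at that step and ignores the past. It returns an outcome in a set $\mathcal Y=\mathcal O\times\mathcal Y'$ of size $d$, whose first component is $o_h$. For example, a test may play $m-1$ uniformly random actions and report them with the $m$ observations it sees.

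We fix one test for each step. The *predictive state* $q(\tau_h)\in\Delta(\mathcal Y)$ is the law of the outcome given $\tau_h$, and is arbitrary if $P(\tau_h)=0$. We consider systems with unknown matrices $B_{hoa}\in\mathbb R^{d\times d}$, for $h<H$, such that

$$P(\tau_hoa)\,q(\tau_hoa)=B_{hoa}\,P(\tau_h)\,q(\tau_h).\tag{1}$$

We assume that $q_1=q(\tau_1)$ is known. This loses no generality, since we can prepend a dummy step with a fixed observation and test outcome. Its operator sends $x$ to $\mathbf 1^\top x$ times the original initial predictive state, and is zero for other observations.

**Notation.** For $x\in\mathbb R^d$, $x[o]$ is the sum of the coordinates with first component $o$, and $x_+$ is the positive part. We write $(x;x')\in\mathbb R^{2d}$ for a stacked vector, $\mathbf e_y$ for a standard basis vector, and $\mathrm{dist}$ for $\ell_1$ distance to a set. Along a fixed history, a subscript $j$ abbreviates $(j,o_j,a_j)$. Running time counts arithmetic operations, comparisons and square roots.

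## 4 Learning with a Locally Accurate Filter

### 4.1 Generic Framework

The algorithm keeps a matrix $\Sigma_{hoa}\succeq I_{2d}$ for each $(h,o,a)$ with $h<H$. These matrices define a filter, which either declares a history *unknown* or estimates its predictive state. The algorithm also keeps lists $\mathcal L_h$, which define an optimistic value function, a greedy policy and a Bellman residual $\rho$. The next three subsections define these objects, and Section 5 gives the parameters.

> **Algorithm 1.** Initialize $\Sigma_{hoa}=I_{2d}$ and $\mathcal L_h=\emptyset$. For rounds $i=1,2,\dots$:
>
> 1. Draw $M_i$ virtual episodes of the greedy policy $\pi$. Let $\hat\mu$ be the fraction that escape. Let $\hat R$ be the average of $\sum_h\rho(\tau_h)$, where the sum is over the known histories of an episode.
> 2. If $\hat\mu\ge\epsilon/(4H)$, **repair** the filter using real episodes.
> 3. Otherwise, if $\hat R>\epsilon/4$, **plan**: for every known $\tau_h$ met in Step 1, add $(\hat q(\tau_h),v(\tau_h))$ to $\mathcal L_h$. All values are computed before any insertion.
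> 4. Otherwise, return $\pi$.

### 4.2 The Filter

Let $L_{hoa}$ be the inverse Cholesky factor of $\Sigma_{hoa}$, so that $L_{hoa}^\top L_{hoa}=\Sigma_{hoa}^{-1}$ and $\|L_{hoa}\|_{\rm op}\le1$. The *defect*

$$\mathrm{def}_{hoa}(x,x')=\|L_{hoa}(x;x')\|_2$$

is small when the data certify that $x'\approx B_{hoa}x$.

The filter is defined by recursion on $h\le H$. A history with an unknown proper prefix is unknown. For any other $\tau_h$, put $p_j=\hat q(\tau_j)[o_j]$ for $j<h$ and solve the least-squares problem

$$W(\tau_h)^2=\min\Big\{\sum_{j<h}\mathrm{def}_j(x_j,\,p_jx_{j+1})^2:\ x_1=q_1,\ x_2,\dots,x_h\in\mathbb R^d\Big\}.\tag{2}$$

The history is *known* if $W(\tau_h)\le\beta$, and unknown otherwise. If it is known, take the last vector $x_h$ of the minimizer. Let $\bar x=(x_h)_+/\|(x_h)_+\|_1$, or the uniform distribution if $(x_h)_+=0$, and set

$$\hat q(\tau_h)=(1-\beta/2)\,\bar x+(\beta/2)\,\mathrm{Unif}(\mathcal Y).$$

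Every $p_j$ is therefore positive, and the minimizer in (2) is unique.

A *virtual episode* of $\pi$ draws $o_h$ with probability $\hat q(\tau_h)[o_h]$ and plays $a_h=\pi(\tau_h,o_h)$. If it reaches an unknown history, it stops, and we say that it *escapes*. Virtual episodes do not touch the environment.

### 4.3 Repairing the Filter

Fix $(h,o,a)$ with $h<H$. Given a real history $\tau_h$, we generate an instrument $Z\in\mathbb R^{2d}$ as follows. If $\tau_h$ is known, continue it virtually under $\pi$, with fresh randomness. If this continuation begins with $(o,a)$ and escapes at some $\tau_k$, let $(x_j)$ minimize (2) for $\tau_k$ and set

$$Z=L_{hoa}(x_h;\,p_hx_{h+1})/W(\tau_k).$$

In every other case set $Z=0$. Note that $\|Z\|_2\le1$.

We run two batches of $n$ real episodes, each following $\pi$ up to $\tau_h$.

- In the first batch, run the test at step $h$, obtain $y$, and record $\mathbf e_yZ^\top$.
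- In the second batch, observe the real $o_h$, play $a$, run the test at step $h+1$, obtain $y$, and record $\mathbb 1\{o_h=o\}\,\mathbf e_yZ^\top$.

Stacking the two averages gives $\hat\Phi_{hoa}\in\mathbb R^{2d\times2d}$. Once these matrices have been collected for all $(h,o,a)$, we update

$$\Sigma_{hoa}\leftarrow\Sigma_{hoa}+\hat\Phi_{hoa}\hat\Phi_{hoa}^\top/\nu^2,\qquad\text{where }\nu=\frac{\beta\hat\mu}{4D}\text{ and }D=2dHOA.$$

### 4.4 Optimistic Planning

For $x\in\Delta(\mathcal Y)$, define

$$\bar V_h(x)=\min\Big\{H,\ \min_{(x',v)\in\mathcal L_h}\big(v+G\|x-x'\|_1\big)\Big\}.$$

Let $\tau$ be a known history at step $h$, and write $p=\hat q(\tau)[o]$. If $h<H$ and $\tau oa$ is known, let $c(\tau,o,a)=\mathrm{def}_{hoa}\big(\hat q(\tau),\,p\,\hat q(\tau oa)\big)$. Otherwise let $c(\tau,o,a)=0$. Define

$$Q(\tau,o,a)=\begin{cases}p\,r_H(o,a)&\text{if }h=H,\\ pH&\text{if }h<H\text{ and }\tau oa\text{ is unknown},\\ p\big(r_h(o,a)+\bar V_{h+1}(\hat q(\tau oa))\big)+G\kappa\,c(\tau,o,a)&\text{otherwise.}\end{cases}$$

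The backed-up value and the residual are

$$v(\tau)=\sum_o\max_aQ(\tau,o,a),\qquad\rho(\tau)=\max\{\bar V_h(\hat q(\tau))-v(\tau),\,0\}.$$

The greedy policy maximizes $Q(\tau,o,\cdot)$ on known histories, with a fixed tie-breaking rule. On unknown histories it plays a fixed action.

## 5 Theoretical Analysis

We first define the complexity measure.

**Definition 1 (Local covering number).** Sets $\mathcal C_1,\dots,\mathcal C_H\subset\Delta(\mathcal Y)$ form a *local $\zeta$-cover* if

$$\mathbb E^\pi\big[\mathrm{dist}(q(\tau_h),\mathcal C_h)\big]\le\zeta\qquad\text{for every step }h\text{ and every policy }\pi.$$

The local covering number $N(\zeta)$ is the smallest possible value of $\max_h|\mathcal C_h|$.

**Remark 1.** In a POMDP, $q(\tau)$ is the image of $b(\tau)$ under a stochastic matrix. Hence $N(\zeta)$ is at most the size of any $\zeta$-net, in $\ell_1$, of the reachable beliefs.

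It can be exponentially smaller. Suppose that $A=2$ and that the sensor shows the state with probability $1/2$ and a blank otherwise. The belief is determined by the last state shown and the later actions. A run of $\lceil\log_2(2/\zeta)\rceil$ blanks has probability at most $\zeta/2$, so $N(\zeta)=O(S/\zeta)$. Now let the state consist of a uniformly random index $i\in\{1,\dots,H\}$ and a bit that records $a_i$. After an all-blank history, the belief encodes the whole action string. A net of small constant radius then needs $2^{\Omega(H)}$ points.

### 5.1 Guarantee for Stable Systems

**Assumption 1 (Stability).** Equation (1) holds, and there is a known $\Lambda\ge1$ such that for all $1\le h<k\le H$, all $x\in\mathbb R^d$, and every policy that starts at step $h$,

$$\sum_{o_h,\dots,o_{k-1}}\|B_{k-1}\cdots B_hx\|_1\le\Lambda\|x\|_1,$$

where the actions are chosen by that policy.

In particular, $\|B_{hoa}\|_{1\to1}\le\Lambda$. Prepending the dummy step of Section 3.2 preserves the assumption. For $\epsilon,\delta\in(0,1)$, we use the parameters

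$$G=H^2\Lambda,\quad J=\lceil40D\log_2(D\Lambda/\epsilon)\rceil,\quad\kappa=2\Lambda\sqrt{dJ},\quad\eta=\frac{\epsilon}{320\,G\kappa dH^2},\quad\beta=\frac{\eta}{\kappa\Lambda d^2H},$$

$$n=\Big\lceil\frac{1536\,d^2D^2H}{\beta^2\epsilon}\log\frac{8dDJ}{\delta}\Big\rceil,\qquad M_i=\Big\lceil\Big(\frac{64GH^2}{\epsilon}\Big)^2\log\frac{24i^2}{\delta}\Big\rceil.$$

**Theorem 1 (Learning with an unknown local cover).** *Suppose that Assumption 1 holds, and let $N=N\big(\epsilon/(64H^3\Lambda)\big)$. With probability at least $1-\delta$, Algorithm 1 returns a policy $\pi$ with $V^\pi\ge V^*-\epsilon$. On the same event, it uses at most*

$$2nHOAJ=\mathrm{poly}(d,A,H,\Lambda)\cdot\epsilon^{-3}\cdot\mathrm{polylog}\big(2/(\epsilon\delta)\big)$$

*real episodes and runs in time $N^2\cdot\mathrm{poly}\big(d,A,H,\Lambda,1/\epsilon,\log(N/\delta)\big)$.*

The proof is given in Appendices A–C.

**Remark 2.** The number of episodes does not depend on $N$, and no parameter of the algorithm involves $N$. There is no mixing or reachability assumption.

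**Remark 3.** The guarantee has two costs. The radius of the cover depends on $\Lambda$, whereas planning in a known model needs only radius $\epsilon/\mathrm{poly}(H)$. Also, inefficient algorithms achieve the rate $\epsilon^{-2}$ rather than $\epsilon^{-3}$. We have not optimized the polynomial factors.

### 5.2 Guarantee for Weakly Revealing POMDPs

Following Liu et al. (2022), consider the $O^mA^{m-1}\times S$ matrix with entries $\Pr(o_h,\dots,o_{h+m-1}\mid s_h,a_h,\dots,a_{h+m-2})$. A POMDP is *$m$-step $\alpha$-weakly revealing* if the $S$-th singular value of this matrix is at least $\alpha$ for every $h\le H-m+1$.

**Corollary 2.** *An $m$-step $\alpha$-weakly revealing POMDP satisfies Assumption 1 with $d=O^mA^{m-1}$ and $\Lambda=A^{m-1}\max\{1,\sqrt S/\alpha\}$. For fixed $m$, it can therefore be learned in time polynomial in $S,A,O,H,1/\alpha,1/\epsilon,\log(1/\delta)$ and the covering number of its reachable beliefs at radius $\epsilon/\mathrm{poly}(H,\Lambda)$. For fixed $m$ and $k$, the whole running time is polynomial in either of these cases:*

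*(a) The posterior of $s_h$ given $(\tau_h,o_h)$ is always supported on at most $k$ states.*

*(b) Every transition matrix $\mathbb T_{h,a}$ has rank at most $k$.*

The proof is given in Appendix D.

**Remark 4.** Case (a) covers weakly revealing latent MDPs with $k$ contexts, and models in which the unobserved part of the state takes $k$ values. With $k=1$ it covers the weakly revealing models among the deterministic filters of Cai et al. (2024), without showing the learner any hidden state. To our knowledge, no polynomial-time learner was known for class (a) or class (b).

**Remark 5.** Window methods give one particular local cover. A POMDP is $\gamma$-observable if $\|\mathbb O_h(b-b')\|_1\ge\gamma\|b-b'\|_1$ for all distributions $b,b'$. Such a model is one-step weakly revealing with $\alpha=\gamma/(3\sqrt O)$ (Appendix D). Lemma E.2 gives $N(\zeta)\le(OA)^{O(\gamma^{-4}\log(S/\zeta))}$. Theorem 1 then yields polynomially many episodes with quasi-polynomial time, the combination asked about by Golowich et al. (2022b).

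## 6 The Dependence on the Covering Number Is Necessary

One might hope for a running time subpolynomial in $N$, or for a cover of only the beliefs reached by an optimal policy. The classical satisfiability reduction for POMDPs excludes both, even with a revealing sensor. Hsu, Lee and Rong (2007) prove an analogue of the second statement for general planning. Below, running time includes evaluating the returned policy.

**Proposition 3.** *Consider one-step weakly revealing POMDPs, and let* poly *denote a polynomial in $S,A,O,H,1/\alpha,1/\epsilon$. Under the randomized Exponential Time Hypothesis, no learner runs in time $N(0)^{o(1)}\cdot\mathrm{poly}$. Unless $\mathsf{NP}\subseteq\mathsf{BPP}$, no learner runs in time polynomial in these parameters and the number of beliefs reachable under an optimal policy.*

The proof is given in Appendix D.

## 7 Conclusion

We have shown that revealing POMDPs can be learned in time polynomial in their covering number, and that the cover needs to be accurate only on average under each policy. The algorithm combines a locally accurate least-squares filter with instruments generated by virtual episodes. It remains open whether the same running time is compatible with the rate $\epsilon^{-2}$, or with a radius independent of $\Lambda$.

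## Appendix A. Analysis of the Filter

We call the matrices $\Sigma_{hoa}$ *valid* if

$$\|x'-B_{hoa}x\|_1\le\kappa\,\mathrm{def}_{hoa}(x,x')\qquad\text{for all }h<H,\ o,\ a\text{ and }x,x'\in\mathbb R^d.\tag{3}$$

In this appendix the matrices are valid and $\pi$ is an arbitrary policy.

For a history whose proper prefixes are known, define

$$\hat P(\tau_h)=\prod_{j<h}p_j,\qquad\ell(\tau_h)=\frac{P(\tau_h)}{\hat P(\tau_h)},\qquad x_h^*=\ell(\tau_h)\,q(\tau_h).$$

By (1), the sequence $(x_j^*)$ satisfies

$$x_1^*=q_1,\qquad p_jx_{j+1}^*=B_jx_j^*.\tag{4}$$

Write $\hat E_h[f]=\sum\hat P(\tau_h)f(\tau_h)$ and $E_h[f]=\sum P(\tau_h)f(\tau_h)$. Both sums range over the known histories $\tau_h$ consistent with $\pi$. Thus $E_h[f]=\hat E_h[\ell f]$, and both measures have mass at most one.

We call $x_1,\dots,x_h$ *admissible* for $\tau_h$ if $x_1=q_1$ and $\mathrm{def}_j(x_j,p_jx_{j+1})\le\beta$ for all $j<h$. The minimizer for a known history is admissible for that history, and its initial segments are admissible for the prefixes.

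**Lemma A.1 (Error along a history).** *For a known $\tau_h$, let*

$$e(\tau_h)=\kappa\beta\sum_{j<h}\frac{\|B_{h-1}\cdots B_{j+1}\|_{1\to1}}{p_jp_{j+1}\cdots p_{h-1}},$$

*where an empty matrix product is the identity. Every admissible sequence satisfies $\|x_h-x_h^*\|_1\le e(\tau_h)$. Moreover, $\hat E_h[e]\le\eta-\beta$.*

*Proof.* By (3), $p_jx_{j+1}=B_jx_j+w_j$ with $\|w_j\|_1\le\kappa\beta$. Subtracting (4) and unrolling gives

$$x_h-x_h^*=\sum_{j<h}\frac{B_{h-1}\cdots B_{j+1}w_j}{p_j\cdots p_{h-1}},$$

which proves the first claim.

For the second claim, the denominators cancel against $\hat P(\tau_h)$:

$$\hat E_h[e]=\kappa\beta\sum_{j<h}\sum_{\tau_h}\hat P(\tau_j)\,\|B_{h-1}\cdots B_{j+1}\|_{1\to1}.$$

Fix $\tau_{j+1}$. Any matrix $C$ satisfies $\|C\|_{1\to1}\le\sum_y\|C\mathbf e_y\|_1$. By Assumption 1, the operator norms therefore sum to at most $d\Lambda$ over the continuations of $\tau_{j+1}$. There are $O\le d$ choices of $o_j$, and the weights $\hat P(\tau_j)$ sum to at most one. Hence $\hat E_h[e]\le(H-1)\kappa\Lambda d^2\beta\le\eta-\beta$. ∎

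**Lemma A.2 (Local accuracy).** *The following statements hold for every $h$.*

*(a) The real and virtual episodes of $\pi$, both stopped at the first unknown history, are within total variation distance $H\eta$. In particular, $\hat E_h|\ell-1|\le2H\eta$.*

*(b) $\hat E_h\big[\sum_oc(\tau_h,o,\pi(\tau_h,o))\big]\le12dH\eta$.*

*(c) For any local $\zeta$-cover, $\hat E_h[\mathrm{dist}(\hat q,\mathcal C_h)]\le\zeta+5H\eta$.*

*Proof.* Let $\tau_h$ be known, with $x_h$ and $\bar x$ as in Section 4.2. Since $x_h^*\ge0$, we have $\|(x_h)_+-x_h^*\|_1\le e$. Since $\|x_h^*\|_1=\ell$, we also have $\|\ell\bar x-(x_h)_+\|_1=\big|\ell-\|(x_h)_+\|_1\big|\le e$. Therefore

$$\|\ell\bar x-x_h^*\|_1\le2e,\qquad\|\hat q-\bar x\|_1\le\beta.\tag{5}$$

It follows that $\ell\|\hat q-q\|_1\le2e+\ell\beta$. Lemma A.1 then gives $E_h\|\hat q-q\|_1\le2\eta$.

(a) Couple the two episodes step by step. The probability that they agree up to a known $\tau_h$ is at most $P(\tau_h)$. Given this, the next observations differ with probability at most $\frac12\|\hat q(\tau_h)-q(\tau_h)\|_1$. Summing over histories and steps gives $H\eta$. Finally, $\hat E_h|\ell-1|=\sum|P(\tau_h)-\hat P(\tau_h)|$ is at most twice the total variation distance.

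(b) Let $u=3e+\beta+|\ell-1|$. Then $\hat E_h[u]\le3\eta+2H\eta\le4H\eta$. For any admissible sequence $(x'_j)$, inequality (5) and Lemma A.1 give

$$\|\hat q-x'_h\|_1\le\|\hat q-\bar x\|_1+\|\bar x-\ell\bar x\|_1+\|\ell\bar x-x_h^*\|_1+\|x_h^*-x_h'\|_1\le u.$$

Suppose that $\tau_hoa$ is known, with minimizer $(x'_j)$, and let $p=\hat q(\tau_h)[o]$. Apply the last display at steps $h$ and $h+1$. Since $\|L_{hoa}\|_{\rm op}\le1$ and $\beta\le u$,

$$c(\tau_h,o,a)\le\mathrm{def}_{hoa}(x'_h,px'_{h+1})+u(\tau_h)+p\,u(\tau_hoa)\le2u(\tau_h)+p\,u(\tau_hoa).$$

The quantity in (b) is thus at most $2O\,\hat E_h[u]+\hat E_{h+1}[u]\le12dH\eta$. For $h=H$ it is zero.

(c) Distances between distributions are at most two, so

$$\hat E_h[\mathrm{dist}(\hat q,\mathcal C_h)]\le E_h[\mathrm{dist}(q,\mathcal C_h)]+E_h\|\hat q-q\|_1+2\hat E_h|\ell-1|\le\zeta+2\eta+4H\eta.$$

The claim follows because $H\ge2$. ∎

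## Appendix B. Analysis of the Repairs

Consider one repair. Let $\mu$ be the probability that a virtual episode of $\pi$ escapes. Let $\Phi_{hoa}$ be the expectation of $\hat\Phi_{hoa}$, given everything before the repair.

**Lemma B.1 (Virtual continuations are informative).** *Every column of $\Phi_{hoa}$ has the form $(x;B_{hoa}x)$, and*

$$\sum_{h,o,a}\mathrm{tr}(L_{hoa}\Phi_{hoa})\ge\beta\mu.$$

*Proof.* Let $\psi_{hoa}(\tau_h)=\mathbb E[Z\mid\tau_h]$. Given $\tau_h$, the instrument is independent of the rest of the real episode. In the first batch, $\mathbf e_y$ has conditional mean $q(\tau_h)$. In the second, $\mathbb 1\{o_h=o\}\mathbf e_y$ has conditional mean $B_{hoa}q(\tau_h)$ by (1). Hence

$$\Phi_{hoa}=E_h\big[(q;B_{hoa}q)\,\psi_{hoa}^\top\big]=\hat E_h\big[(x_h^*;B_{hoa}x_h^*)\,\psi_{hoa}^\top\big].$$

This proves the first claim.

In the last expression both the history and its continuation are virtual. We can therefore combine all $(h,o,a)$ into one expectation over a virtual episode. Writing $\tau_k$ for the history at which it escapes, and using (4), we obtain

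$$\sum_{h,o,a}\mathrm{tr}(L_{hoa}\Phi_{hoa})=\mathbb E_{\rm virtual}\Big[\frac{\mathbb 1\{\text{escape}\}}{W(\tau_k)}\sum_{h<k}\big\langle L_h(x_h;p_hx_{h+1}),\ L_h(x_h^*;p_hx_{h+1}^*)\big\rangle\Big].$$

Here $(x_h)$ minimizes (2) for $\tau_k$, and $(x_h^*)$ is feasible for the same problem. The least-squares residual is orthogonal to the image of any feasible direction, so the inner sum is unchanged when $x^*$ is replaced by $x$. It therefore equals $W(\tau_k)^2$. The claim follows because $W(\tau_k)>\beta$ at an escape. ∎

We call a repair *accurate* if $\|\hat\Phi_{hoa}-\Phi_{hoa}\|_F\le\nu$ for all $(h,o,a)$.

**Lemma B.2 (Concentration).** *Suppose that the matrices are valid and that $|\hat\mu-\mu|\le\epsilon/(16H)$. Then the repair is accurate with probability at least $1-\delta/(2J)$.*

*Proof.* A repair has $\hat\mu\ge\epsilon/(4H)$, so $\mu\le5\hat\mu/4$. The event $Z\ne0$ requires a virtual continuation of a known real history to escape. By Lemma A.2(a), its probability is at most $\mu+2H\eta\le2\hat\mu$.

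Each entry of $\hat\Phi_{hoa}$ is thus an average of $n$ independent variables in $[-1,1]$ with second moment at most $2\hat\mu$. Apply Lemma E.1 with $t=\nu/(2d)\le\hat\mu$. The entry deviates from its mean by more than $t$ with probability at most

$$2\exp\Big(-\frac{nt^2}{6\hat\mu}\Big)\le2\exp\Big(-\frac{n\beta^2\epsilon}{1536\,d^2D^2H}\Big)\le\frac{\delta}{4dDJ}.$$

There are at most $2dD$ entries in total. If none deviates by more than $t$, each Frobenius error is at most $2dt=\nu$. ∎

**Lemma B.3 (Validity).** *If there have been at most $J$ repairs, and all were accurate, then the matrices are valid.*

*Proof.* Fix $(h,o,a)$ and drop the subscripts. For $\sigma\in\{\pm1\}^d$, let $\theta=(-B^\top\sigma;\sigma)$. Then $\|\theta\|_2^2\le2d\Lambda^2$. In each repair, Lemma B.1 gives $\theta^\top\Phi=0$, so $\|\theta^\top\hat\Phi\|_2\le\nu\|\theta\|_2$. Consequently $\theta^\top\Sigma\theta\le(1+J)\|\theta\|_2^2\le\kappa^2$. By the Cauchy–Schwarz inequality,

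$$\sigma^\top(x'-Bx)=\theta^\top(x;x')\le\kappa\,\mathrm{def}(x,x').$$

Maximizing over $\sigma$ gives (3). ∎

**Lemma B.4 (Number of repairs).** *It is impossible for the first $J$ repairs to all occur, be accurate, and satisfy $|\hat\mu-\mu|\le\epsilon/(16H)$.*

*Proof.* In such a repair $\mu\ge\hat\mu/2$. The dimensions of the matrices sum to at most $D$. By Lemma B.1, some $(h,o,a)$ therefore has $\|L\Phi\|_{\rm op}\ge\beta\mu/D\ge2\nu$, and hence $\|L\hat\Phi\|_{\rm op}\ge\nu$. The update multiplies this matrix's determinant by

$$\det\big(I+L\hat\Phi\hat\Phi^\top L^\top/\nu^2\big)\ge2,$$

and decreases no other determinant.

We always have $\|\hat\Phi\|_F^2\le2$ and $\nu\ge\nu_0:=\beta\epsilon/(16DH)$. After $J$ repairs, every eigenvalue is thus at most $1+2J/\nu_0^2$. This gives

$$2^J\le(1+2J/\nu_0^2)^D.$$

Put $X=D\Lambda/\epsilon\ge4$. The parameters give $\beta=\epsilon/(1280J\Lambda^4d^4H^5)$. Since $dH\le D/2$, we get $1/\nu_0\le320JX^7$. Also $J\le21X^2\le X^5$. Therefore $1+2J/\nu_0^2\le J^3X^{24}\le X^{39}$, which contradicts $2^J\ge X^{40D}$. ∎

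## Appendix C. Analysis of the Planner and Proof of Theorem 1

An estimate $\hat q$ need not be the predictive state of any history. We therefore extend the optimal value to all of $\mathbb R^d$. Set $F_{H+1}=0$ and $B_{Hoa}=0$, and define

$$F_h(x)=\sum_o\max_a\min\Big\{H\,x[o],\ \ r_h(o,a)\,x[o]+F_{h+1}(B_{hoa}x)\Big\}.$$

**Lemma C.1 (Extended value).** *Each $F_h$ is positively homogeneous, is $G$-Lipschitz in $\ell_1$, and is at most $H$ on $\Delta(\mathcal Y)$. Moreover, $F_1(q_1)=V^*$.*

*Proof.* Homogeneity follows by induction. The upper bound follows from the first argument of the minimum.

Let $V_h^*(\tau)$ be the optimal expected reward from step $h$ on. Backward induction using (1) shows that $F_h(P(\tau)q(\tau))=P(\tau)V_h^*(\tau)$. Indeed, at this vector the second argument of the minimum is $P(\tau oa)\big(r_h(o,a)+V_{h+1}^*(\tau oa)\big)$, which never exceeds the first. The recursion is then the Bellman equation.

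For the Lipschitz bound, define $\Gamma_{H+1}=0$ and

$$\Gamma_h(z)=H\|z\|_1+\sum_o\max_a\Gamma_{h+1}(B_{hoa}z).$$

Induction gives $|F_h(x)-F_h(x')|\le\Gamma_h(x-x')$. When the recursion for $\Gamma_h(z)$ is unrolled, its maximizing actions form a policy. By Assumption 1, each of the at most $H$ levels contributes at most $H\Lambda\|z\|_1$. ∎

**Lemma C.2 (Optimism).** *As long as the matrices have always been valid, $F_h\le\bar V_h$ on $\Delta(\mathcal Y)$.*

*Proof.* The claim holds for empty lists. By the Lipschitz property, it is preserved if every inserted pair satisfies $F_h(\hat q(\tau))\le v(\tau)$. It suffices to show that the minimum in the definition of $F_h(\hat q(\tau))$ is at most $Q(\tau,o,a)$ for each $(o,a)$.

If $h=H$, use the second argument of the minimum. If $\tau oa$ is unknown, use the first. Otherwise, (3), Lemma C.1 and the induction hypothesis give

$$F_{h+1}(B_{hoa}\hat q(\tau))\le p\,F_{h+1}(\hat q(\tau oa))+G\kappa\,c(\tau,o,a)\le p\,\bar V_{h+1}(\hat q(\tau oa))+G\kappa\,c(\tau,o,a).$$

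So the second argument is at most $Q(\tau,o,a)$. ∎

**Lemma C.3 (Suboptimality).** *Suppose that the matrices have always been valid. Let $\pi$ be the greedy policy, $\mu$ its escape probability, and $R=\sum_h\hat E_h[\rho]$. Then*

$$V^*-V^\pi\le R+H\mu+\epsilon/16.$$

*Proof.* Since $\|\hat q(\tau_1)-q_1\|_1\le\beta$, Lemmas C.1 and C.2 give $V^*\le\bar V_1(\hat q(\tau_1))+G\beta$. At each known history,

$$\bar V_h(\hat q(\tau))\le\rho(\tau)+\sum_oQ(\tau,o,\pi(\tau,o)).$$

Apply $\hat E_h$ and sum over $h$. The terms $\hat E_h[\bar V_h(\hat q)]$ telescope. Let $\hat V$ be the expected reward that a virtual episode collects before it stops. Using Lemma A.2(b), we obtain

$$\bar V_1(\hat q(\tau_1))\le\hat V+R+H\mu+12G\kappa dH^2\eta.$$

Rewards are nonnegative and sum to at most $H$, so Lemma A.2(a) gives $\hat V\le V^\pi+H^2\eta$. The three error terms total at most $14G\kappa dH^2\eta\le\epsilon/16$. ∎

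Now let $\zeta=\epsilon/(64GH)$, and fix a local $\zeta$-cover with $|\mathcal C_h|\le N$. It is used only in the analysis. For a virtual episode, define

$$K=2G\sum_h\mathrm{dist}(\hat q(\tau_h),\mathcal C_h),$$

where the sum is over its known histories. Let $\hat K$ be the average of $K$ over the virtual episodes in Step 1 of a round. With valid matrices, Lemma A.2(c) gives

$$\mathbb E[K]\le2GH\zeta+10GH^2\eta\le\epsilon/16.\tag{6}$$

**Lemma C.4 (Number of planning rounds).** *At most $8H^2N/\epsilon$ planning rounds have $\hat K\le\epsilon/8$.*

*Proof.* Consider the potential $\sum_h\sum_{x\in\mathcal C_h}\bar V_h(x)$. It lies in $[0,H^2N]$, and none of its terms ever increases.

Suppose that $(\hat q(\tau_h),v(\tau_h))$ is inserted, and let $x\in\mathcal C_h$ be nearest to $\hat q(\tau_h)$, at distance $t$. Before the round, $\bar V_h(x)\ge\bar V_h(\hat q(\tau_h))-Gt$. After it, $\bar V_h(x)\le v(\tau_h)+Gt$. This term therefore decreases by at least $\rho(\tau_h)-2Gt$.

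Different steps of one episode affect different terms. So for every episode of the round, the total decrease is at least $\sum_h\rho(\tau_h)-K$. Averaging over the episodes shows that it is at least $\hat R-\hat K>\epsilon/8$. ∎

**Proof of Theorem 1.** Call round $i$ *typical* if each of $\hat\mu$, $\hat R$ and $\hat K$ is within $\epsilon/(16H)$ of its conditional mean. The underlying variables lie in $[0,4GH]$. By Lemma E.1, round $i$ is atypical with probability at most $\delta/(4i^2)$. These probabilities sum to less than $\delta/2$.

Suppose that all rounds so far are typical, and that all previous repairs were accurate and number fewer than $J$. Then the matrices are valid by Lemma B.3. By Lemma B.2, the next repair is inaccurate with probability at most $\delta/(2J)$. A union bound over the first failure shows that, with probability at least $1-\delta$, every round is typical and each of the first $J$ repairs is accurate. We work on this event.

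By Lemma B.4 there are fewer than $J$ repairs, so the matrices are always valid. Each repair uses at most $2nHOA$ real episodes, which gives the sample bound.

By (6), every round has $\hat K\le\epsilon/8$. Lemma C.4 then shows that the algorithm stops within $I=J+\lceil8H^2N/\epsilon\rceil$ rounds. In the last round, $R\le5\epsilon/16$ and $H\mu\le5\epsilon/16$. Lemma C.3 gives $V^*-V^\pi\le\epsilon$.

Finally, each list has at most $IM_I$ entries, and the algorithm runs at most $IM_I+4nHOAJ$ real or virtual episodes. Each episode requires $O(HOA)$ list scans and least-squares problems of dimension at most $dH$. Multiplying these bounds gives the running time. ∎

## Appendix D. Proofs of Corollary 2 and Proposition 3

**Proof of Corollary 2.** The test at step $h$ plays uniformly random actions until it has seen $m$ observations or the episode ends. It reports these observations and the actions between them, padded to a common length. Let $\mathbb M_h$ be the stochastic matrix whose column $s$ is the law of the outcome from $s_h=s$. Let $U_{hoa}=\mathbb T_{h,a}\,\mathrm{diag}(\mathbb O_h(o|\cdot))$. Then $q(\tau_h)=\mathbb M_hb(\tau_h)$ and $P(\tau oa)b(\tau oa)=U_{hoa}P(\tau)b(\tau)$.

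We define the operators in two ranges.

- For $h\le H-m$, the matrix $\mathbb M_h$ is $A^{-(m-1)}$ times the matrix in the revealing condition. Its pseudoinverse satisfies $\|\mathbb M_h^\dagger\|_{1\to1}\le A^{m-1}\sqrt S/\alpha$. Set $B_{hoa}=\mathbb M_{h+1}U_{hoa}\mathbb M_h^\dagger$.
- For $h>H-m$, the test runs to the end of the episode. Set $(B_{hoa}x)(y)=A\cdot x(o,a,y)$, with unused outcome coordinates set to zero.

In both ranges $B_{hoa}\mathbb M_h=\mathbb M_{h+1}U_{hoa}$, which gives (1).

If $h\le H-m$, then $B_{k-1}\cdots B_hx=\mathbb M_kU_{k-1}\cdots U_h\mathbb M_h^\dagger x$. For each state $s$, the numbers $\|U_{k-1}\cdots U_h\mathbf e_s\|_1$ are the probabilities of the observation sequences from $s$, so they sum to one. The sum in Assumption 1 is therefore at most $\|\mathbb M_h^\dagger x\|_1$. If $h>H-m$, different observation sequences select disjoint coordinates of $x$, so the sum is at most $A^{m-1}\|x\|_1$. This proves Assumption 1, and Remark 1 gives the bound in terms of beliefs.

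For $h\ge2$, the vector $q(\tau_h)$ is $\mathbb M_h\mathbb T_{h-1,a_{h-1}}$ applied to the posterior of $s_{h-1}$. In case (a) it lies in one of at most $AS^k$ subspaces of dimension at most $k$. In case (b) it lies in one of $A$ such subspaces. By comparing volumes, a maximal $\zeta$-separated set of distributions in one such subspace has at most $(3/\zeta)^k$ points. In both cases $N(\zeta)\le A(3S/\zeta)^k$. ∎

**The constant in Remark 5.** Let $z\in\mathbb R^S$ and $t=\mathbf 1^\top z$, so that $|t|\le\|\mathbb O_hz\|_1$. The vector $z-t\mathbf e_1$ sums to zero, so observability gives

$$\|z\|_1\le|t|+(\|\mathbb O_hz\|_1+|t|)/\gamma\le3\|\mathbb O_hz\|_1/\gamma.$$

Hence $\|\mathbb O_hz\|_2\ge\gamma\|z\|_2/(3\sqrt O)$.

**Proof of Proposition 3.** Take a 3-CNF formula with $n_v$ variables and $n_c$ clauses. The hidden state consists of a uniformly random clause and a flag, initially zero. At step $h\le n_v$ the action assigns variable $h$, and the flag becomes one if this assignment satisfies the clause. During these steps, the sensor shows the state with probability $1/(4n_v)$ and a blank otherwise. At step $n_v+1$ the state is shown and the reward equals the flag. This POMDP is easy to simulate, and it is one-step weakly revealing with $\alpha=1/(4n_v)$.

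Each belief is either a point mass or is determined by the actions so far. Hence $N(0)\le2^{n_v}+2n_c$. If the formula is satisfiable, playing a satisfying assignment has value one and reaches at most $2n_c+1$ beliefs per step.

Given any policy, consider the assignment it plays on all-blank observations. If that assignment violates a clause, the policy has value at most $1-3/(4n_c)$. So for a satisfiable formula, a $1/(2n_c)$-optimal policy yields a satisfying assignment. We can run a learner up to its time bound and check this assignment. The first kind of learner would decide 3-SAT in randomized time $2^{o(n_v)}$, and the second in randomized polynomial time. ∎

## Appendix E. Auxiliary Lemmas

**Lemma E.1 (Hoeffding and Bernstein inequalities).** *Let $\bar X$ be the average of $n$ independent copies of a random variable $X$. If $X\in[0,b]$, then*

$$\Pr(|\bar X-\mathbb EX|>t)\le2\exp(-2nt^2/b^2).$$

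*If $X\in[-1,1]$ and $\mathbb EX^2\le s$, then*

$$\Pr(|\bar X-\mathbb EX|>t)\le2\exp\Big(-\frac{nt^2}{2s+4t/3}\Big).$$

The last lemma is used only in Remark 5.

**Lemma E.2 (Belief contraction; Golowich et al., 2022a, Theorems 4.1 and 4.7).** *There is an absolute constant $C$ with the following property. In a $\gamma$-observable POMDP, let $w\ge C\gamma^{-4}\log(S/\zeta)$. Then there is a function of the step and of the last $w$ actions and observations whose expected $\ell_1$ distance from the posterior of the current state is at most $\zeta$, at every step and under every policy.*
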